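\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\LP}{LP}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\Ah}{\hat{\mathcal A}}
\newcommand{\Cx}{C_{\rm exp}}
\newcommand{\Ce}{C_{\rm est}}
\newcommand{\Cp}{C_{\rm pace}}

\begin{document}
\title{Asymptotically Optimal Algorithms for Multiple Play Bandits\\ with Random Costs and Hard Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
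\maketitle

\begin{abstract}
We consider a multiple-play bandit in which arms consume several resources, costs are redrawn and shown to the agent at each round, and total consumption over $T$ rounds may never exceed a budget. The mean rewards and the distribution of the costs are unknown, and the latter may combine atoms with a density. We determine the optimal coefficient of $\log T$ in the regret at almost every instance, through a lower bound and a matching algorithm. A special case gives the exact regret constant of online linear programming, and shows that not knowing the input distribution multiplies it by exactly two. We also show that spending the budget evenly over time can be suboptimal by an arbitrarily large factor.
\end{abstract}

\section{Introduction}

In a bandit problem, an agent learns about arms with unknown rewards by pulling them, and pays for this knowledge in regret. \citet{LR} identified the smallest coefficient of $\log T$ that the regret of a reasonable algorithm can have. Their constant has since served as the standard of optimality, and is met for example by KL-UCB \citep{Cappe}. \citet{Anantharam} extended the theory to multiple plays. \citet{LKC} extended it to a budgeted model, in which each arm has a cost and the agent may pull any random set of arms whose expected cost is at most $B$.

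That model makes two idealizations, both noted by its authors. First, the budget is met only in expectation. For a hard budget $BT$ over the whole horizon, they sketch a regret bound of order $\sqrt T$. Second, the costs never change, and random costs are left as an open problem. In the marketing applications behind the model, both idealizations fail together: a campaign has a fixed amount of money, and it faces a new list of prices every day.

In this paper we remove both, and allow several resources. The resulting problem is difficult even when the mean rewards are known. It then contains the online knapsack problem and online linear programming, whose regret is of order $\log T$ for smooth input distributions \citep{Lueker,Bray}. To our knowledge, no general formula for the leading constant was available even in that case.

Our main contribution is the constant for the full problem. It is
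\begin{equation}\label{eq:main}
\underbrace{\sum_{a\in\cN}\frac{z_a-\mu_a}{\KL(\mu_a,z_a)}}_{\text{ruling out bad arms}}
+\underbrace{\sum_{a\in\cS}\frac{\sigma_a^2H_{aa}}{2q_a}}_{\text{estimating good arms}}
+\underbrace{\frac{\tr(G\Sigma)}2}_{\text{learning the cost distribution}}
+\underbrace{\frac{\tr(G\Sigma)}2}_{\text{meeting the budget}}.
\end{equation}
Here $H$ and $-G$ are the Hessians of the oracle's value with respect to the means and the budget, and $\Sigma$ is the covariance of the oracle's spending. The other quantities are defined in Section~\ref{sec:model}. If the means are known, the first two terms disappear. If the cost distribution is known, the third disappears. The last is paid by every algorithm.

The budget also changes how one should learn. The number $q_a$ is not the frequency with which the oracle pulls arm $a$. It is the frequency with which $a$ is at least on the margin of being worth its price. The optimal algorithm overspends on marginal arms early, in order to learn the value of its resources faster, and recovers the overspending later at no first-order loss.

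The paper proceeds as follows. Section~\ref{sec:model} defines the problem and discusses earlier work. Section~\ref{sec:lb} states the lower bound, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:ex} evaluates the constant in examples. Section~\ref{sec:proof} proves optimality, and Section~\ref{sec:conc} concludes. The Appendix contains the analysis of the oracle and the proof of the lower bound.

\section{Multiple plays bandit with random costs and hard budgets}\label{sec:model}

Each arm $a\in\{1,\dots,K\}$ has a reward distribution in a known canonical one-parameter exponential family with open natural parameter space. Its mean $\mu_a$ lies in the open interval $I=(\mu_-,\mu_+)$ of possible means, and its variance is $\sigma_a^2$. We write $\KL(x,x')$ for the divergence between the members with means $x$ and $x'$. Rewards are independent across arms and rounds.

\subsection{The sequential decision problem}

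At the start of round $t$ the agent sees a \emph{context} $(\rho_a(t),c_a(t))_{a\le K}$, which gives each arm a fee $\rho_a\in\R$ and a vector of costs $c_a\in\R_+^d$. Contexts are i.i.d., independent of the rewards, and have a law $Q$ with bounded support. The agent selects any set $\Ah(t)$ of arms and observes their rewards $Y_a(t)$. She gains $\sum_{a\in\Ah(t)}(Y_a(t)-\rho_a(t))$ and spends $\bar c(t)=\sum_{a\in\Ah(t)}c_a(t)$. She knows $T$ and $B\in(0,\infty)^d$, and must ensure that
\begin{equation}\label{eq:hard}
\sum_{t=1}^T\bar c(t)\le TB\quad\text{coordinatewise, almost surely.}
\end{equation}
An \emph{instance} is a triple $(\mu,B,Q)$. The hard-budget problem of \citet{LKC} has $d=1$, a point mass $Q$, and $\rho_a=\rho c_a$ for an indifference point $\rho$. We write $N_a(t)$ for the number of draws of $a$ in the first $t$ rounds, and $Q[f]$ for $\int f\,dQ$.

Given resource prices $\lambda$, the \emph{price} of arm $a$ is $Z_a(\lambda)=\rho_a+\lambda\cdot c_a$. Its \emph{margin} at $y=(\theta,\lambda)\in\R^{K+d}$ is $m_a(y)=\theta_a-Z_a(\lambda)$. An \emph{atom} of arm $a$ is a value of $(\rho_a,c_a)$ that has positive probability. Let $D_a$ be the event that $(\rho_a,c_a)$ is not an atom.

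\paragraph{Standing assumption.} Each arm has finitely many atoms. Moreover, there is a finite set $\mathcal Z$ such that
\[
Q\big(D_a\cap\{|u-Z_a(\lambda)|\le\epsilon\}\big)=O(\epsilon),
\]
uniformly over $(u,\lambda)$ in compact subsets of $(\R\setminus\mathcal Z)\times\R_+^d$.

\medskip
Thus, apart from atoms, prices have bounded densities. This allows fixed costs, finitely many values, bounded conditional densities for the fees, costs with bounded densities when $d=1$ and $\rho_a=\rho c_a$, and mixtures of these. The dependence between the costs of different arms is arbitrary.

\paragraph{The oracle.} A \emph{rule} $x$ assigns to each context a probability $x_a$ of pulling each arm. Its cost is $c(x)=\sum_ax_ac_a$. For $b\in(0,\infty)^d$, Lagrangian duality gives
\begin{align*}
U(\theta,b)&\equiv\max_x\Big\{\sum_aQ[x_a(\theta_a-\rho_a)]:Q[c(x)]\le b\Big\}=\min_{\lambda\ge0}\{V(\theta,\lambda)+\lambda\cdot b\},\\
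V(y)&\equiv\sum_aQ[m_a(y)^+].
\end{align*}
A rule \emph{follows} $y$ if $x_a=1$ wherever $m_a(y)>0$ and $x_a=0$ wherever $m_a(y)<0$. We say that $(\lambda,x,s)$ \emph{solves} $\LP(\theta,b,Q)$ if $x$ follows $(\theta,\lambda)$, each $x_a$ depends only on $(\rho_a,c_a)$, and
\[
\lambda\ge0,\qquad s\ge0,\qquad\lambda\cdot s=0,\qquad Q[c(x)]+s=b.
\]
These are the optimality conditions, and every dual minimizer belongs to a solution.

Let $\lambda^\star$ be the dual minimizer of least norm at $(\mu,B)$. Put $y^\star=(\mu,\lambda^\star)$, $m_a^\star=m_a(y^\star)$ and
\[
q_a=Q(m_a^\star\ge0),\qquad z_a=\operatorname{ess\,inf}Z_a(\lambda^\star),\qquad
c^\star=\sum_ac_a\Ind\{m_a^\star>0\},\qquad\Sigma=\Cov_Q(c^\star).
\]
The arms that are sometimes worth their price form $\cS=\{a:q_a>0\}$, and the others form $\cN$.

\paragraph{Regular instances.} An atom is \emph{tied} if its margin at $y^\star$ is zero. Let $\Phi$ be the affine space of those $y=(\theta,\lambda)$ at which all tied atoms have zero margin and $\lambda_j=0$ whenever $\lambda_j^\star=0$. Let
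\[
W=\Phi-y^\star,\qquad F=\{v\in\R^d:(0,v)\in W\},\qquad V^0(y)=\sum_aQ[m_a(y)^+\Ind_{D_a}],
\]
and let $\Pi$ be the orthogonal projection onto $F$. The space $F^\perp$ is spanned by the costs of the tied atoms and the basis vectors $e_j$ with $\lambda_j^\star=0$. The instance is \emph{regular} if no $\mu_a$ is in $\mathcal Z$ and:
\begin{itemize}
\item[(R1)] Some solution $(\lambda^\star,x^\star,s^\star)$ has $0<x^\star<1$ at all tied atoms, and $s_j^\star>0$ whenever $\lambda_j^\star=0$. Every $h\in\R^K$ is the first component of an element of $W$.
\item[(R2)] The restriction of $V^0$ to $\Phi$ is twice differentiable at $y^\star$. Its Hessian $A$, a bilinear form on $W$, is positive definite on $\{0\}\times F$.
\item[(R3)] $\mu_a<z_a$ for all $a\in\cN$.
\end{itemize}
At a regular instance, let $Jh$ be the element of $W$ with first component $h$ that is $A$-orthogonal to $\{0\}\times F$. Define symmetric matrices $H$ and $G$ by
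\[
h^\top Hh=A(Jh,Jh),\qquad Gk\in F,\qquad A\big((0,Gk),(0,v)\big)=k\cdot v\quad(v\in F).
\]
The matrix $G$ is positive definite on $F$ and vanishes on $F^\perp$. The next result shows that regularity is generic, and interprets $H$ and $G$.

\begin{proposition}\label{prop:oracle}
For every $Q$ satisfying the standing assumption, Lebesgue-almost every $(\mu,B)$ gives a regular instance. At a regular instance the dual minimizer is unique and, with $p=Q[x^\star]$,
\begin{align*}
U(\mu+h,B)&=U(\mu,B)+p\cdot h+\tfrac12h^\top Hh+o(|h|^2),\\
U(\mu,B+k)&=U(\mu,B)+\lambda^\star\cdot k-\tfrac12k^\top Gk+o(|k|^2).
\end{align*}
\end{proposition}

\subsection{Regret decomposition}

We define $\Reg(T)$ as $TU(\mu,B)$ minus the expected total gain. One could instead compare with the linear program solved after seeing all $T$ contexts. At a regular instance, this changes the regret by $O(1)$ (Appendix~\ref{app:oracle}). Let
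\[
\ell_a(t)=m_a^\star(t)^+-\Ind\{a\in\Ah(t)\}\,m_a^\star(t)\ \ge0
\]
be the \emph{loss} on arm $a$ in round $t$. Substituting $\mu_a-\rho_a=m_a^\star+\lambda^\star\cdot c_a$ and $U(\mu,B)=V(y^\star)+\lambda^\star\cdot B$ gives, at every instance,
\begin{equation}\label{eq:dec}
\Reg(T)=\E[\Lambda],\qquad\Lambda=\sum_{t=1}^T\sum_a\ell_a(t)+\lambda^\star\cdot\Big(TB-\sum_{t=1}^T\bar c(t)\Big).
\end{equation}
All terms of $\Lambda$ are nonnegative. Both of our bounds rest on the following description of the loss, proved in Appendix~\ref{app:oracle}. From now on, $\kappa$ denotes a positive constant that depends only on the instance and may change from line to line.

\begin{lemma}\label{lem:stab}
Fix a regular instance.

(a) For small $w=(h,v)\in W$, the margins $m_a(y^\star+w)$ and $m_a^\star$ have the same sign ($-$, $0$ or $+$), except on the slab $D_a\cap\{|m_a^\star|\le\kappa|w|\}$, which has probability $O(|w|)$. Any rule $x$ that follows $y^\star+w$ satisfies $\Pi c(x)=\Pi c^\star$ outside these slabs, and has expected loss $\frac12A(w,w)+o(|w|^2)$. Moreover,
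\begin{equation}\label{eq:dualexp}
V(y^\star+w)+(\lambda^\star+v)\cdot B=U(\mu,B)+p\cdot h+\tfrac12A(w,w)+o(|w|^2).
\end{equation}

(b) Let $(\lambda,x,s)$ solve $\LP(\theta,B+k,Q)$, possibly with some arms of $\cN$ deleted. Let $h$ equal $\theta-\mu$ on $\cS$ and $0$ on $\cN$, and put $w=(h,\lambda-\lambda^\star)$. For $(\theta,k)$ close to $(\mu,0)$, the arms of $\cN$ almost surely have negative margins at $(\theta,\lambda)$. Also $w\in W$, $\lambda^\star\cdot s=0$, and
\[
w=Jh-(0,Gk)+o(|h|+|\Pi k|),\qquad A(w,w)=h^\top Hh+k^\top Gk+o(|h|^2+|\Pi k|^2).
\]
\end{lemma}

Only $\Pi k$ enters the remainders. A small budget imbalance in the directions $F^\perp$ is absorbed by ties and slack, and causes no loss.

\subsection{Related work}

Bandits with total budgets were studied in generality by \citet{BKS}, with worst-case regret of square-root order. \citet{FJ} and \citet{Wu} obtained logarithmic bounds, the latter with finitely many contexts, and \citet{Xu} studies reoptimization for contextual bandits with knapsacks. Optimal constants are known for fixed costs \citep{BKK,LKC} and, without a budget, for finitely many contexts \citep{Hao}. They correspond to the first term of \eqref{eq:main}.

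With continuous contexts and no budget, \citet{GZ} showed that estimating a decision threshold costs order $\log T$. For one arm bought at a random price, \citet{Achddou} proved a lower bound for optimistic strategies that has the shape of our second term, with a smaller numerical factor.

With known means, \citet{Lueker} proved that the regret of the online knapsack problem is $\Theta(\log T)$. For several resources, \citet{LiYe} obtained $O(\log T\log\log T)$, and \citet{Bray} obtained $\Theta(\log T)$ for both known and unknown input distributions. \citet{JMZ} treat degenerate instances, and \citet{Besbes} show that some instances force polynomial regret. These works determine rates. The exact logarithmic coefficient that we are aware of is that of \citet{GS}, for the online selection of an increasing subsequence.

Several of our tools come from elsewhere. The martingale structure of the remaining budget under re-solving is due to \citet{JK}. Using a martingale as a Lagrange multiplier is a form of information relaxation \citep{BSS}. Screening with a pilot estimate, a test and a rarely used fallback follows \citet{LS}. Averaging over small translations to obtain an almost-everywhere bound is a classical device of estimation theory \citep[Section 8.6]{vdV}, and Lemma~\ref{lem:stab} is a sensitivity result of the usual kind under strict complementarity \citep{BS}.

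\section{Regret Lower Bound}\label{sec:lb}

At a regular instance, define
\[
\Cx=\sum_{a\in\cN:\,z_a<\mu_+}\frac{z_a-\mu_a}{\KL(\mu_a,z_a)},\qquad
\Ce=\sum_{a\in\cS}\frac{\sigma_a^2H_{aa}}{2q_a},\qquad
\Cp=\frac12\tr(G\Sigma).
\]
We treat four settings together, according to whether the agent is told $\mu$ and whether she is told $Q$. The optimal constant is
\[
C^\star=\Ind\{\mu\text{ unknown}\}(\Cx+\Ce)+\Ind\{Q\text{ unknown}\}\Cp+\Cp.
\]

As with any bound of Cram\'er--Rao type, a null set of instances must be excluded, since an algorithm can be tuned to favor a given instance. We use the following reference measure. Fix any $Q_0$ satisfying the standing assumption, and any $\delta>0$. Let $\phi_j$ be $2^{-j}$ times the indicator of the $j$th box with rational corners in the space of contexts, and set
\[
dQ_\eta/dQ_0\propto\exp\Big(\sum_j\eta_j\phi_j\Big).
\]
For bounded $\eta$, the law $Q_\eta$ again satisfies the standing assumption. If $Q$ is unknown, let $\mathfrak m$ be the product of Lebesgue measure for $(\mu,B)$ with independent uniform laws on $[-\delta,\delta]$ for the $\eta_j$. If $Q$ is known, take $\eta=0$ and let $\mathfrak m$ be Lebesgue measure. ``Almost every instance'' refers to $\mathfrak m$, and a \emph{prior} is any probability measure $P\ll\mathfrak m$.

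Algorithms may depend measurably on $T$ and on everything they are told. We call an algorithm \emph{uniformly efficient} if, at almost every instance, $\Reg(T)=o(T^\alpha)$ for all $\alpha>0$. The lower bound has three ingredients, proved in Appendix~\ref{app:lb}.

\begin{lemma}[Meeting the budget]\label{lem:pace}
At a regular instance, every algorithm satisfies
\[
\Reg(T)\ge\sum_{t\le T/2}\sum_{a\in\cS}\E[\ell_a(t)]+\sum_{a\in\cN}(z_a-\mu_a-o(1))\E[N_a(T)]+(\Cp-o(1))\log T.
\]
\end{lemma}

\begin{lemma}[Suboptimal arm draws]\label{lem:draws}
Suppose that $\mu$ is unknown and the algorithm is uniformly efficient. At almost every instance, each $a\in\cN$ with $z_a<\mu_+$ satisfies $\liminf_T\E[N_a(T)]/\log T\ge1/\KL(\mu_a,z_a)$.
\end{lemma}

\begin{lemma}[Learning the prices]\label{lem:learn}
Suppose that the algorithm is uniformly efficient. For every prior $P$, every $\alpha\in(0,1)$ and every sequence $t=t(T)\in[T^\alpha,T/2]$,
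\[
\liminf_T\int t\sum_{a\in\cS}\E[\ell_a(t+1)]\,dP\ge\int\big(\Ind\{\mu\textnormal{ unknown}\}\Ce+\Ind\{Q\textnormal{ unknown}\}\Cp\big)\,dP.
\]
\end{lemma}

\begin{theorem}[Regret lower bound]\label{thm:lb}
For every uniformly efficient algorithm and every prior $P$,
\[
\liminf_T\int\frac{\Reg(T)}{\log T}\,dP\ge\int C^\star\,dP.
\]
Consequently, $\limsup_T\Reg(T)/\log T\ge C^\star$ at almost every instance.
\end{theorem}

\begin{proof}
Split the regret into $\sum_{t\le T/2}\sum_{a\in\cS}\E[\ell_a(t)]$ and the rest. The rest is nonnegative by \eqref{eq:dec}, so Fatou's lemma and Lemmas~\ref{lem:pace} and~\ref{lem:draws} bound its integral from below. For the first part, use Lemma~\ref{lem:learn}, sum $1/t$ over $T^\alpha\le t\le T/2-1$, and let $\alpha\to0$.

If the second claim failed, there would be $\epsilon>0$, $T_0$, and a set of finite positive measure on which $C^\star$ is bounded and $\Reg(T)\le(C^\star-\epsilon)\log T$ for all $T\ge T_0$. The normalized restriction of $\mathfrak m$ to this set would contradict the first claim.
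\end{proof}

\section{Algorithm}\label{sec:alg}

Let $\hat\mu_a(t)$ be the empirical mean of arm $a$ after $t$ rounds, and $Q_t$ the empirical law of the first $t$ contexts. Set
\[
L=\log T,\qquad t_0=\lceil L^{1/2}\rceil,\qquad t_1=\lceil L^4\rceil,\qquad T_1=\lceil TL^{-1/2}\rceil.
\]
We take $T$ large enough that $3t_1<L^5<T_1<T-t_0$. Let $\mathrm{UCB}_a(t)$ be the KL-UCB index at level $L+5\log L$. This is the supremum of $\hat\mu_a(t)$ and of all $u\in I$ with $N_a(t)\KL(\hat\mu_a(t),u)\le L+5\log L$, where $\KL$ is extended by continuity in its first argument. All arms start out \emph{active}.

\begin{enumerate}
\item \textbf{Initialization.} Pull every arm in each of the first $t_0$ rounds.

\item \textbf{Learning.} For $t_0\le t<T_1$, solve $\LP(\hat\mu(t),B,Q_t)$ over the active arms, obtaining prices $\hat\lambda_t$. In round $t+1$, pull every active arm with $Z_a(\hat\lambda_t)\le\hat\mu_a(t)$. Ties are always resolved by pulling.

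\item \textbf{Screening.} This step adds draws to those of Step 2. At time $t_1$, let $\hat\cS=\{a:N_a(t_1)\ge L^2\}$, and let $\tilde\lambda$ be the prices from $\LP(\hat\mu(t_1),B,Q_{t_1})$ over $\hat\cS$. For $a\notin\hat\cS$, let $\hat z_a$ be the minimum and $\tilde z_a$ the lower $1/L$-quantile of $Z_a(\tilde\lambda)$ under $Q_{t_1}$. Such an arm is \emph{cleared} when $\mathrm{UCB}_a\le\hat z_a-L^{-1/4}$.

In rounds $t_1+1,\dots,2t_1$, pull each uncleared $a\notin\hat\cS$ whenever $Z_a(\tilde\lambda)\le\tilde z_a$. If all arms outside $\hat\cS$ are cleared at time $2t_1$, deactivate them. Otherwise keep all arms active, and pull all of them in each of the next $t_1$ rounds.

\item \textbf{Pacing.} Let $R_{T_1}$ be the budget left at time $T_1$. For $t\ge T_1$, put $B_t=R_t/(T-t)$. If $|B_t-B|>L^{-1/8}$ or $t=T-t_0$, stop pulling arms for good. Otherwise find a solution $(\hat\lambda_t,x_t,s_t)$ of $\LP(\hat\mu(T_1),B_t,Q_{T_1})$ over the active arms, play $x_t$ in round $t+1$, and set $R_{t+1}=R_t-\bar c(t+1)-s_t$.
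\end{enumerate}

A draw that would violate \eqref{eq:hard} is skipped. For large $T$ this never happens: Steps 1--3 spend $O(T_1)=o(T)$, and during Step 4 the true remaining budget is at least $R_t\ge t_0B/2$. If $Q$ is known, use it in Steps 2 and 4. If $\mu$ is known, use it in those steps and omit Step 3.

\begin{theorem}[Optimality]\label{thm:ub}
In each of the four settings, and at every regular instance, the algorithm satisfies
\[
\limsup_T\frac{\Reg(T)}{\log T}\le C^\star.
\]
It is therefore uniformly efficient, and attains the bound of Theorem~\ref{thm:lb} at almost every instance.
\end{theorem}

With one arm and a known mean, each round offers a request of known value $\mu_1-\rho_1$ and size $c_1\in\R_+^d$. This is online linear programming with packing constraints. Lemma~\ref{lem:pace} and the two theorems give its exact regret.

\begin{corollary}[Online linear programming]\label{cor:olp}
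Suppose that $\mu$ is known. If $Q$ is known, the smallest regret of any online policy at a regular instance is $\big(\frac12\tr(G\Sigma)+o(1)\big)\log T$. If $Q$ is unknown, the optimal constant, in the sense of Theorems~\ref{thm:lb} and~\ref{thm:ub}, is $\tr(G\Sigma)$.
\end{corollary}

\section{Examples}\label{sec:ex}

\paragraph{Fixed costs.} If $Q$ has finite support, then $V^0=0$, so $H=0$, $G=0$ and only $\Cx$ remains. In the model of \citet{LKC} we have $z_a=c_a(\rho+\lambda^\star)$, and $\Cx$ is their constant for the soft budget. At regular instances, making that budget hard therefore leaves the leading term unchanged.

\paragraph{The multisecretary problem.} At most $BT$ of $T$ candidates may be accepted. Suppose that their values have a bounded density $f$, which is positive and continuous at the $(1-B)$-quantile $\lambda^\star>0$. Then $G=1/f(\lambda^\star)$ and $\Sigma=B(1-B)$. The constant is $B(1-B)/(2f(\lambda^\star))$ when $f$ is known, and twice that when it is not.

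\paragraph{Random costs.} Let $d=1$, $\rho_a=\rho c_a$ with $\rho\ge0$, all $\mu_a>0$, and $\lambda^\star>0$. The oracle pulls $a$ when $c_a<u_a\equiv\mu_a/(\rho+\lambda^\star)$. Suppose that $c_a$ has a bounded density $f_a$ that is continuous at $u_a$, and put $\alpha_a=f_a(u_a)/(\rho+\lambda^\star)$. The quadratic form $A$ is $\sum_a\alpha_a(h_a-u_av)^2$. At a regular instance this gives
\[
G=\Big(\sum_a\alpha_au_a^2\Big)^{-1},\qquad H_{aa}=\alpha_a(1-G\alpha_au_a^2),\qquad\Sigma=\mathrm{Var}\Big(\sum_ac_a\Ind\{c_a<u_a\}\Big).
\]

\paragraph{Even spending is suboptimal.} Take two arms with unknown means and no fees, and let $Q$ be known. Arm 1 always costs $1$, and the cost of arm 2 is uniform on $[0,1]$. Suppose that $0<\mu_2<\mu_1$ and that $p_1=B-\mu_2^2/(2\mu_1^2)$ lies in $(0,1)$. Then $\lambda^\star=\mu_1$, the oracle pulls arm 1 with probability $p_1$, and $U=\mu_1B+\mu_2^2/(2\mu_1)$. Since $q_1=1$,
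\[
C^\star=\frac{\sigma_1^2\mu_2^2}{2\mu_1^3}+\frac{\sigma_2^2}{2\mu_2}.
\]
Say that an algorithm \emph{spends evenly} if, for some $\epsilon_t\to0$ and all $t\le T$, its spending by time $t$ is at most $(B+\epsilon_t)t$ with probability at least $1-\epsilon_t$. For uniformly efficient algorithms that spend evenly, Theorem~\ref{thm:lb} holds on this set of instances with the first term of $C^\star$ divided by $p_1$ (Appendix~\ref{app:learn}). The ratio of their regret to the optimum is thus unbounded as $p_1\to0$.

\section{Proof of Optimality}\label{sec:proof}

Fix a regular instance, with both $\mu$ and $Q$ unknown. We bound \eqref{eq:dec} over three periods: the first $L^5$ rounds, the remaining rounds up to $T_1$, and Step 4. All statements are for large $T$. As usual, we generate in advance an i.i.d.\ sequence of rewards for each arm, and write $\hat\mu_{a,n}$ for the mean of its first $n$ terms.

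\subsection{Empirical programs and screening}

Let $\mathcal C$ consist of the functions $\Ind_E$ and $c_{a,j}\Ind_E$, where $E$ is either an atom of arm $a$, or the intersection of $D_a$ with an open or closed half-space in the variables $(\rho_a,c_a)$. Put $\Delta_n=\sup_{f\in\mathcal C}|(Q_n-Q)[f]|$. This class is bounded and of VC type. Hence it is Donsker and $\E\Delta_n=O(n^{-1/2})$ \citep[Theorems 2.5.2, 2.6.7 and 2.14.1]{vdVW}. The bounded differences and Chernoff inequalities then give
\begin{equation}\label{eq:conc}
\Prob(\Delta_n>u)+\Prob(|\hat\mu_{a,n}-\mu_a|>u)\le\kappa e^{-nu^2/\kappa}\qquad(0<u\le1).
\end{equation}
Asymptotic equicontinuity, with the uniform integrability supplied by \eqref{eq:conc}, gives
\begin{equation}\label{eq:equi}
n\,\E\sup_{f,f'\in\mathcal C:\ Q|f-f'|\le\epsilon}\big|(Q_n-Q)[f-f']\big|^2\to0\qquad(n\to\infty,\ \epsilon\to0).
\end{equation}

A solution $(\lambda,x,s)$ of $\LP(\theta,b,Q_n)$ is also a solution of
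\begin{equation}\label{eq:link}
\LP(\theta,b-\zeta,Q),\qquad\text{where }\zeta=(Q_n-Q)[c(x)].
\end{equation}
To bound $\zeta$ for $\theta$ near $\mu$, split $x_ac_a$ into its parts on the atoms, on $D_a\cap\{m_a>0\}$, and on $D_a\cap\{m_a=0\}$. The last set is $Q$-null, and its indicator is a difference of two members of $\mathcal C$. Hence $|\zeta|\le\kappa\Delta_n$. When Lemma~\ref{lem:stab}(b) applies, the atoms contribute equally to $\Pi c(x)$ and to $\Pi c^\star$. The same splitting then shows that $|\Pi\zeta-\Pi(Q_n-Q)[c^\star]|^2$ is at most $\kappa$ times the supremum in \eqref{eq:equi}, with $\epsilon=\kappa|w|$.

Let $\cE$ be the event on which, for all arms $a$:
\begin{itemize}
\item $|\hat\mu_{a,n}-\mu_a|\le L^{-1/3}$ for all $n\ge L^2$;
\item $\Delta_n\le L^{-5/4}$ for all $n\ge t_1$;
\item $\mathrm{UCB}_a(t)\ge\mu_a$ for all $t_0\le t\le2t_1$.
\end{itemize}
By \eqref{eq:conc}, the first two conditions fail with probability $o(1/T)$. By Chernoff's inequality and a union bound over sample sizes, the third fails with probability at most $2Kt_1e^{-L}L^{-5}=o(1/T)$.

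Let $\cE_1$ be the event that, at all times $t\in[3t_1,T_1]$, all arms of $\cS$ are active, all active arms satisfy $|\hat\mu_a(t)-\mu_a|\le L^{-1/3}$, and $\Delta_t\le L^{-5/4}$. This event is determined by the first $T_1$ rounds.

\begin{lemma}\label{lem:safe}
On $\cE$, no arm of $\cS$ is deactivated, and $\cE_1$ holds. In particular $\Prob(\cE_1^c)=o(1/T)$.
\end{lemma}

\begin{proof}
Suppose that the arms outside $\hat\cS$ are all cleared. For such an arm, $\mu_a\le Z_a(\tilde\lambda)-L^{-1/4}$ in each of the first $t_1$ contexts. We may therefore add these arms, with their true means, to the program that defines $\tilde\lambda$, and $\tilde\lambda$ remains optimal. By \eqref{eq:link} and Lemma~\ref{lem:stab}(b), $|\tilde\lambda-\lambda^\star|\le\kappa L^{-1/3}$. Thus each cleared arm has $m_a^\star<0$ in all $t_1$ contexts, and so $q_a\le\kappa\Delta_{t_1}$. For large $T$ this forces $q_a=0$.

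In either branch of Step 3, every active arm has at least $L^2$ draws by time $3t_1$. This gives $\cE_1$.
\end{proof}

\subsection{Suboptimal arms are ruled out at their lowest price}

\begin{lemma}\label{lem:early}
The expected loss in the first $\lceil L^5\rceil$ rounds is at most $(\Cx+o(1))L$.
\end{lemma}

\begin{proof}
Let $\cE_0$ be the part of $\cE$ on which $\Delta_n$ and all $|\hat\mu_{a,n}-\mu_a|$ are at most $n^{-1/2}\log n$, for every $n\ge t_0$. By \eqref{eq:conc}, $\Prob(\cE_0^c)=o(L^{-5})$, so the complement contributes $o(1)$. Step 1 contributes $O(\sqrt L)$. It remains to bound, on $\cE_0$, the conditional expected loss of the rules of Step 2 and the loss added by Step 3.

On $\cE_0$, Lemma~\ref{lem:stab} applies at every time of Step 2, with $w=o(1)$ uniformly. Step 2 therefore never pulls an arm of $\cN$. It pulls $a\in\cS$ whenever $m_a^\star\ge0$, apart from a fixed slab of probability $o(1)$. Since $\Delta_t=o(1)$, we get $N_a(t)\ge q_at/2$ for $t\ge t_0$. Applying Lemma~\ref{lem:stab} again, the rule of time $t$ has expected loss $O(t^{-1}\log^2t)$. The sum over $t\le L^5$ is $O(\log^3L)$.

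These counts also show that $\hat\cS=\cS$, and hence $\tilde\lambda=\lambda^\star+o(1)$. Let $a\in\cN$. Almost surely $Z_a(\lambda^\star)\ge z_a$, while $Q(Z_a(\lambda^\star)\le z_a+\epsilon)>0$ for every $\epsilon>0$. Hence both $\hat z_a$ and $\tilde z_a$ equal $z_a+o(1)$, and each screening draw of $a$ has loss at most $z_a-\mu_a+o(1)$.

Fix $u\in(\mu_a,\min\{z_a,\mu_+\})$. After $(1+o(1))L/\KL(\mu_a,u)$ draws we have $\mathrm{UCB}_a\le u$, and the arm is cleared. There are enough opportunities for these draws, because the number of rounds in $(t_1,2t_1]$ with $Z_a(\tilde\lambda)\le\tilde z_a$ is at least
\[
t_1\big(L^{-1}-\kappa\Delta_{t_1}-\kappa\Delta_{2t_1}\big)\ge L^3/2.
\]
So all arms of $\cN$ are cleared, and the second branch of Step 3 is not used. Finally, let $u$ increase to $\min\{z_a,\mu_+\}$, and recall that $\KL(\mu_a,u)\to\infty$ as $u\to\mu_+$.
\end{proof}

\subsection{Prices are estimated efficiently}

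\begin{lemma}\label{lem:middle}
Uniformly over $L^5\le t<T_1$, the expected loss in round $t+1$ is at most $(\Ce+\Cp+o(1))/t$. Moreover,
\[
\varepsilon\equiv\sum_{a\in\cS}|\hat\mu_a(T_1)-\mu_a|+\Delta_{T_1}+|\Pi(B_{T_1}-B)|\quad\text{satisfies}\quad\E[\varepsilon^2\Ind_{\cE_1}]=O(1/T_1).
\]
\end{lemma}

\begin{proof}
The event $\cE_1^c$ contributes $o(1/T)$ per round, so we work on $\cE_1$. Write $\|X\|=\E[|X|^2\Ind_{\cE_1}]^{1/2}$. For $t\ge3t_1$, Lemma~\ref{lem:stab} applies with $h_t=\hat\mu(t)-\mu$ on $\cS$, with $k_t=-\zeta_t$ from \eqref{eq:link}, and with $|w_t|\le\kappa L^{-1/3}$.

Since $w_t\in W$, tied atoms remain exactly tied, and Step 2 pulls them. An arm $a\in\cS$ is thus pulled if and only if $m_a^\star\ge0$, except on a fixed slab of probability $O(L^{-1/3})$. Together with the bound on $\Delta_t$, this gives
\[
|N_a(t)-q_at|\le\kappa tL^{-1/3}\qquad(L^5\le t\le T_1).
\]
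Doob's inequality over this range of sample sizes yields
\[
\big\|h_{t,a}-(\hat\mu_{a,\lfloor q_at\rfloor}-\mu_a)\big\|=o(t^{-1/2}).
\]
By \eqref{eq:equi} and the discussion after \eqref{eq:link},
\[
\big\|\Pi k_t+\Pi(Q_t-Q)[c^\star]\big\|=o(t^{-1/2}).
\]
In particular $\|w_t\|=O(t^{-1/2})$. The sample means $\hat\mu_{a,\lfloor q_at\rfloor}$ are independent, and $(Q_t-Q)[c^\star]$ has covariance $\Sigma/t$. Substituting into the loss $\frac12h_t^\top Hh_t+\frac12k_t^\top Gk_t+o(|h_t|^2+|\Pi k_t|^2)$ proves the first claim.

The first two terms of $\varepsilon$ are controlled by the above and by \eqref{eq:conc}. For the third, note that
\[
(T-T_1)(B_{T_1}-B)=\sum_{t\le T_1}(B-\bar c(t)),\qquad Q[\Pi c^\star]=\Pi B.
\]
The first $\lceil L^5\rceil$ terms of the sum contribute $O(L^5)$. After that, the conditional mean of $\Pi(B-\bar c(t+1))$ is $O(|w_t|)$ by Lemma~\ref{lem:stab}(a). These conditional means have a sum of norm $O(\sqrt{T_1})$, and so does the remaining martingale, whose increments are bounded. Hence $\|\Pi(B_{T_1}-B)\|=O(\sqrt{T_1}/T)$.
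\end{proof}

\subsection{Budget saturation}

\begin{lemma}\label{lem:late}
The expected loss after time $T_1$, plus the expected last term of \eqref{eq:dec}, is at most $(\Cp+o(1))L$.
\end{lemma}

\begin{proof}
Since $\Lambda=O(T)$, the event $\cE_1^c$ contributes $o(1)$. Condition on the first $T_1$ rounds and assume $\cE_1$. Let $\tau$ be the time at which Step 4 stops. For $T_1\le t<\tau$, put
\[
\zeta_t=(Q_{T_1}-Q)[c(x_t)],\qquad\xi_{t+1}=\bar c(t+1)-Q[c(x_t)].
\]
The update of $R_t$ gives $B_{t+1}-B_t=(\zeta_t-\xi_{t+1})/(T-t-1)$. So, for $t\le\tau$,
\begin{equation}\label{eq:B}
B_t-B=(B_{T_1}-B)+\sum_{i=T_1}^{t-1}\frac{\zeta_i}{T-i-1}-M_t,\qquad M_t\equiv\sum_{i=T_1}^{(t\wedge\tau)-1}\frac{\xi_{i+1}}{T-i-1},
\end{equation}
where $M$ is a martingale.

\emph{The stopping time.} The first term on the right of \eqref{eq:B} is $O(T_1/T)=O(L^{-1/2})$, and the second is $O(L\Delta_{T_1})=O(L^{-1/4})$. Thus $\tau\le t<T-t_0$ implies $|M_t|\ge L^{-1/8}/2$. By Azuma's inequality, this has probability at most $\kappa\exp\{-(T-t)L^{-1/4}/\kappa\}$. Summing over $t$ gives $\E[T-\tau]=O(\sqrt L)$.

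The loss after $\tau$ is $O(T-\tau)$. The unspent budget is $R_\tau+\sum_{t<\tau}s_t$, where $R_\tau=O(T-\tau)$ and, by Lemma~\ref{lem:stab}(b), $\lambda^\star\cdot s_t=0$. Both contributions are therefore $o(L)$ in expectation.

\emph{The loss before $\tau$.} Lemma~\ref{lem:stab} applies with $k_t=B_t-B-\zeta_t=O(L^{-1/8})$. It bounds the conditional expected loss in round $t+1$ by
\[
\big(\tfrac12+o(1)\big)|G^{1/2}k_t|^2+O(\varepsilon^2).
\]
It also shows that $\Pi\bar c(t+1)=\Pi c^\star(t+1)$ with conditional probability $1-o(1)$. The conditional mean of $|G^{1/2}\xi_{t+1}|^2$ is thus $2\Cp+o(1)$, and
\[
\E|G^{1/2}M_t|^2\le\frac{2\Cp+o(1)}{T-t-1}.
\]
Because $G$ vanishes on $F^\perp$, \eqref{eq:B} gives $|G^{1/2}(k_t+M_t)|\le\kappa\varepsilon\big(1+\log\frac T{T-t}\big)$. The squares of these bounds sum to $O(T\varepsilon^2)$. By Lemma~\ref{lem:middle}, this has expectation $O(T/T_1)=o(L)$. Minkowski's inequality now yields $\E\big[\Ind_{\cE_1}\sum_{T_1\le t<\tau}|G^{1/2}k_t|^2\big]\le(2\Cp+o(1))L$, which proves the lemma.
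\end{proof}

Adding Lemmas~\ref{lem:early}--\ref{lem:late} gives $\Reg(T)\le(\Cx+\Ce+2\Cp+o(1))L$. If $Q$ is known, then $\zeta_t=0$ in Steps 2 and 4, which removes $\Cp$ from Lemma~\ref{lem:middle}. If $\mu$ is known, then $h_t=0$ and there is no screening, which removes $\Ce$ and $\Cx$. This proves Theorem~\ref{thm:ub}.

\section{Conclusion}\label{sec:conc}

We have found the optimal regret constant of the budgeted multiple-play bandit when costs are random and budgets are hard. With fixed costs it reduces to a constant of Lai--Robbins type. With continuous costs it has three further terms. Two of them are paid at the start of the horizon, while the means and the cost distribution are being learned, and one is paid at the end, as the budget runs out.

The results are asymptotic, and the lower-order terms of the algorithm are not tuned for practice. They concern almost every instance. At the exceptional ones, such as those where two arms with fixed costs have the same reward-to-cost ratio on the margin, we make no claim. It would also be interesting to limit the number of plays per round. Marginal arms would then compete for the early draws, and we expect the frequencies $q_a$ to be replaced by the solution of an optimal design problem.

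\appendix
\section*{Appendix}

Appendix~\ref{app:oracle} proves Lemma~\ref{lem:stab} and Proposition~\ref{prop:oracle}, and compares the two benchmarks. Appendix~\ref{app:lb} proves the three lemmas behind Theorem~\ref{thm:lb}.

\section{Oracle strategy}\label{app:oracle}

By the standing assumption, $V^0$ is differentiable at every point of $(\R\setminus\mathcal Z)^K\times\R_+^d$, and its gradient
\[
\nabla V^0(y)=\sum_aQ\big[(e_a,-c_a)\Ind_{D_a}\Ind\{m_a(y)>0\}\big]
\]
is locally Lipschitz on that set. Write $c^0=-\nabla_\lambda V^0$. We index the tied atoms by $i$, and write $\nu_i$ for their masses and $c_i$ for their costs.

\subsection{Proof of Lemma~\ref{lem:stab}}

(a) Tied atoms stay tied along $W$, and the finitely many other atoms keep their signs for small $w$. Margins move by at most $\kappa|w|$, which gives the statement on signs. The statement on $\Pi c(x)$ follows because $\Pi c_i=0$.

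Atoms thus contribute no loss, and the expected loss of $x$ is
\[
V^0(y^\star)-V^0(y^\star+w)+\nabla V^0(y^\star+w)\cdot w=\tfrac12A(w,w)+o(|w|^2).
\]
Likewise, with $y=(\theta,\lambda)=y^\star+w$,
\[
V(y)-\sum_aQ[x_a^\star m_a(y)]=V^0(y)-V^0(y^\star)-\nabla V^0(y^\star)\cdot w=\tfrac12A(w,w)+o(|w|^2).
\]
Finally, for every $y$,
\begin{equation}\label{eq:cs}
\sum_aQ[x_a^\star m_a(y)]+\lambda\cdot B=U(\mu,B)+p\cdot(\theta-\mu)+\lambda\cdot s^\star,
\end{equation}
and $\lambda\cdot s^\star=0$ on $\Phi$. This proves \eqref{eq:dualexp}.

(b) \emph{Uniqueness.} Let $\lambda$ be any dual minimizer at $(\mu,B)$. By \eqref{eq:cs} and (R1), all tied atoms have zero margin at $(\mu,\lambda)$ and $\lambda\cdot s^\star=0$. Hence $\lambda-\lambda^\star\in F$. The dual objective is constant on the segment between the two minimizers, so \eqref{eq:dualexp} and (R2) force $\lambda=\lambda^\star$. Deleting arms of $\cN$ does not affect this argument, since by (R3) they contribute nothing near $y^\star$.

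\emph{Convergence.} Now let $(\lambda,x,s)$ be as in the statement, with $(\theta,k)\to(\mu,0)$. The prices stay bounded, because $\lambda\cdot(B+k)\le V(\theta,0)$. Each limit point is a dual minimizer at $(\mu,B)$, so $\lambda\to\lambda^\star$. Eventually, then, $s_j=0$ whenever $\lambda_j^\star>0$, and arms of $\cN$ have negative margins. We may thus assume that all arms are present and $\theta=\mu$ on $\cN$, so that $y\equiv(\theta,\lambda)=y^\star+w$. Subtracting the two budget equations gives
\begin{equation}\label{eq:kkt}
k-c^0(y)+c^0(y^\star)=\sum_i\nu_i(x_i-x_i^\star)c_i+s-s^\star.
\end{equation}

\emph{Ties persist.} By (R1), there is $r\in F^\perp$ with $(\theta,\lambda-r)\in\Phi$. The tied atom $i$ has margin $-c_i\cdot r$ at $y$, and $\lambda_j=r_j$ whenever $\lambda_j^\star=0$. Since $x$ follows $y$ and $\lambda\cdot s=0$, the inner product of the right side of \eqref{eq:kkt} with $r$ is at most
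\[
-\sum_i\nu_i\min\{x_i^\star,1-x_i^\star\}|c_i\cdot r|-\sum_{j:\lambda_j^\star=0}s_j^\star|r_j|\le-|r|/\kappa.
\]
The last inequality holds because these $c_i$ and $e_j$ span $F^\perp$. The left side of \eqref{eq:kkt} tends to zero, so eventually $r=0$. That is, $w\in W$.

\emph{Expansion.} The inner product of \eqref{eq:kkt} with a unit vector $v\in F$ gives $A(w,(0,v))=-k\cdot v+o(|w|)$. Since $w-Jh\in\{0\}\times F$, this means that $w=Jh-(0,Gk)+o(|w|)$. Hence $|w|=O(|h|+|\Pi k|)$. The formula for $A(w,w)$ follows from the $A$-orthogonality of $Jh$ and $(0,Gk)$. \qed

\subsection{Proof of Proposition~\ref{prop:oracle}}

Uniqueness was shown above. The expansions follow by inserting Lemma~\ref{lem:stab}(b) and \eqref{eq:dualexp} into $U(\theta,b)=V(\theta,\lambda)+\lambda\cdot b$. Here we use that $p$ and $H$ vanish on the coordinates in $\cN$.

We turn to genericity. There are finitely many patterns for the signs of the margins of the atoms and of the coordinates of $\lambda^\star$, so fix one. It determines $\Phi$ and $F$. If the projection of $\Phi$ onto the $\theta$-coordinates is not all of $\R^K$, the pattern occurs only for a null set of $\mu$. Otherwise $\dim\Phi=K+\dim F$.

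Let $\Phi'$ be the relatively open subset of $\Phi$ on which the pattern holds and no $\theta_a$ is in $\mathcal Z$. Let $c^+$ be the expected cost of the atoms with positive margin. The map
\[
\Psi:\Phi'\times F^\perp\to\R^{K+d},\qquad\Psi(y,l)=\big(\theta,\ c^0(y)+c^++l\big),
\]
is locally Lipschitz between spaces of the same dimension. Each $(\mu,B)$ with this pattern, and with no $\mu_a$ in $\mathcal Z$, equals $\Psi(y^\star,l)$ for some $l$ in
\[
\Gamma=\Big\{\sum_i\nu_ix_ic_i+\sum_{j:\lambda_j^\star=0}s_je_j:\ 0\le x_i\le1,\ s_j\ge0\Big\}.
\]
This convex set has nonempty interior in $F^\perp$. The following subsets of the domain of $\Psi$ are null, and so have null images:
\begin{itemize}
\item the points with $l$ on the boundary of $\Gamma$ in $F^\perp$;
\item the points at which the restriction of $\nabla V^0$ to $\Phi'$ is not differentiable, by Rademacher's theorem;
\item the points with $\theta_a=\operatorname{ess\,inf}Z_a(\lambda)$ for some arm $a$ without tied atoms, since $\Phi$ is invariant under shifts of such a $\theta_a$.
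\end{itemize}
By the area formula, the points where $\Psi$ has a singular derivative also have a null image.

Suppose that $(\mu,B)$ avoids all these images. An interior point of $\Gamma$ has a representation with all $0<x_i<1$ and $s_j>0$, which gives (R1). An arm of $\cN$ has no tied atom and satisfies $\mu_a\le z_a$, so the third item gives (R3). The Hessian $A$ exists, and it is positive semidefinite by convexity. If it vanished at $(0,v)$ for some nonzero $v\in F$, the derivative of $c^0$ along $(0,v)$ would lie in $F^\perp$. A change in $l$ would cancel it, and the derivative of $\Psi$ would be singular. This gives (R2). \qed

\subsection{The hindsight benchmark}

Let $U_T$ and $V_T$ be defined as $U$ and $V$, with $Q_T$ in place of $Q$. The hindsight value is $TU_T(\mu,B)$. The quantity $V_T(y^\star)+\lambda^\star\cdot B$ is bounded, is at least $U_T(\mu,B)$, and has mean $U(\mu,B)$. By convexity, it exceeds $U_T(\mu,B)$ by at most $(Q_T[c^\star]-B)\cdot(\hat\lambda-\lambda^\star)$, where $\hat\lambda$ is a dual minimizer under $Q_T$. When $\Delta_T$ is below a small constant, \eqref{eq:link} and Lemma~\ref{lem:stab}(b) give $\hat\lambda-\lambda^\star\in F$ and $|\hat\lambda-\lambda^\star|=O(\Delta_T)$. The excess is then $O(\Delta_T^2)$. By \eqref{eq:conc}, $0\le TU(\mu,B)-T\E[U_T(\mu,B)]=O(1)$.

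\section{Proof of the Lower Bound}\label{app:lb}

\subsection{Proof of Lemma~\ref{lem:pace}}

We dualize \eqref{eq:hard} with a random price. Let $L=\log T$ and $n_t=T-t+\sqrt L$. Set $\lambda_t=\lambda^\star$ for $t\le T/2$. For $t>T/2$, set
\[
\lambda_t=\lambda_{t-1}+\chi_t\,\frac{G(c^\star(t)-B)}{n_t},\qquad\chi_t=\Ind\{|\lambda_{t-1}-\lambda^\star|\le L^{-1/8}\}.
\]
Since $Q[Gc^\star]=GB$, this is a martingale. The vector $v_t=\lambda_t-\lambda^\star$ stays in $F$ and is $O(L^{-1/8})$, so $\lambda_t\ge0$ for large $T$. Orthogonality of increments gives
\begin{equation}\label{eq:var}
\E\,A\big((0,v_{t-1}),(0,v_{t-1})\big)\le\sum_{i<t}\frac{2\Cp}{n_i^2}\le\frac{2\Cp}{n_t}.
\end{equation}
By (R2) and Markov's inequality, $\Prob(\chi_t=0)=O(L^{-1/4})$.

Add the nonnegative quantity $\lambda_T\cdot(TB-\sum_t\bar c(t))$ to the total gain. The martingale property gives $\E[\lambda_T\cdot\bar c(t)]=\E[\lambda_t\cdot\bar c(t)]$, so the expected total gain is at most
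\[
\sum_t\E\Big[\lambda_t\cdot B+\sum_{a\in\Ah(t)}m_a(\mu,\lambda_t)\Big],
\]
with margins evaluated in the context of round $t$. Let $g_t(\lambda)=\lambda\cdot B+\sum_am_a(\mu,\lambda)^+$ in that context. Arms of $\cN$ have margin at most $\mu_a-z_a+o(1)$ in every round. The last display is therefore at most
\begin{equation}\label{eq:weak}
\sum_t\E[g_t(\lambda_t)]-\sum_{t\le T/2}\sum_{a\in\cS}\E[\ell_a(t)]-\sum_{a\in\cN}(z_a-\mu_a-o(1))\E[N_a(T)].
\end{equation}

For $t\le T/2$ we have $\E[g_t(\lambda_t)]=U(\mu,B)$. For $t>T/2$, convexity gives
\[
g_t(\lambda_t)\le g_t(\lambda_{t-1})-(c'-B)\cdot(\lambda_t-\lambda_{t-1}),\qquad c'=\sum_ac_a\Ind\{m_a(\mu,\lambda_t)>0\}.
\]
By \eqref{eq:dualexp} and \eqref{eq:var}, $\E[g_t(\lambda_{t-1})]\le U(\mu,B)+(\Cp+o(1))/n_t$. By Lemma~\ref{lem:stab}(a), $Gc'=Gc^\star(t)$ outside a deterministic set of contexts of probability $O(L^{-1/8})$. The subtracted term thus has mean $(2\Cp+o(1))/n_t$. Hence, uniformly over $t>T/2$,
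\[
\E[g_t(\lambda_t)]\le U(\mu,B)-\frac{\Cp-o(1)}{n_t}.
\]
Insert this into \eqref{eq:weak}, and use $\sum_{t>T/2}1/n_t=(1+o(1))L$. \qed

\subsection{Proof of Lemma~\ref{lem:draws}}

By Proposition~\ref{prop:oracle} and Fubini's theorem, almost every instance has the following properties. It is regular, its regret is subpolynomial, and the regret remains subpolynomial when $\mu_a$ is replaced by almost any $u\in I$. Take such a $u>z_a$, and mark the quantities of the modified instance with a prime.

We have $V(\mu',\cdot)\ge V(\mu,\cdot)$, with strict inequality at $\lambda^\star$. Since $\lambda^\star$ is the unique dual minimizer, $\gamma\equiv U(\mu',B)-U(\mu,B)$ is positive. Evaluate $\Lambda$ and $\Lambda'$ from \eqref{eq:dec} along the same trajectory. Then
\[
\Lambda'\ge\Lambda'-\Lambda=\sum_{t=1}^TX_t-(u-\mu_a)N_a(T),
\]
where the $X_t$ are bounded i.i.d.\ functions of the contexts, with mean $\gamma$. Let $E=\{(u-\mu_a)N_a(T)\le\gamma T/4\}$. The inequalities of Hoeffding and Markov give
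\[
\Prob'(E)\le e^{-T/\kappa}+\frac{4\,\Reg'(T)}{\gamma T}\le T^{-1+o(1)}.
\]
On the other hand, $(z_a-\mu_a)\E[N_a(T)]\le\Reg(T)$, so $\Prob(E)\to1$. The change-of-measure inequality of \citet{GMS} now gives
\[
\E[N_a(T)]\KL(\mu_a,u)\ge\Prob(E)\log\frac1{\Prob'(E)}-\log2\ge(1-o(1))\log T.
\]
Let $u$ decrease to $z_a$. \qed

\subsection{Proof of Lemma~\ref{lem:learn}}\label{app:learn}

We give the proof with both $\mu$ and $Q$ unknown. If one of them is known, it is simply left unperturbed. Splitting $P$ into finitely many parts, we may assume that $\cS$ is $P$-almost surely constant. Write $r_T(\vartheta)$ for the integrand on the left of the lemma at the instance $\vartheta=(\mu,B,\eta)$.

\emph{Step 1: localization.} Fix $n$, $R$ and $M$. For $u=(h,g)\in[-R,R]^{\cS}\times[-R,R]^n$, obtain $\vartheta_u$ from $\vartheta$ by adding $h/\sqrt t$ to the means in $\cS$ and $g/\sqrt t$ to $(\eta_1,\dots,\eta_n)$. Put $r_T=0$ if a mean leaves $I$. Let $\beta$ be the law under which the coordinates of $u$ are independent with density $R^{-1}\cos^2(\pi\,\cdot/2R)$. Translation is continuous in $L^1$, so
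\[
\int r_T\,dP\ge\int\!\!\int\min\{M,r_T(\vartheta_u)\}\,d\beta(u)\,dP(\vartheta)-o(1).
\]
By Fatou's lemma, it is enough to bound the inner integral at a fixed regular $\vartheta$ with subpolynomial regret. Below, $Q$, $V^0$, $A$ and $y^\star$ refer to this $\vartheta$.

\emph{Step 2: the perturbed prices.} Let $Q_u$ and $y_u$ be the context law and the point $y^\star$ of $\vartheta_u$, and let $\phi=(\phi_1,\dots,\phi_n)$. As in \eqref{eq:link}, a solution under $Q_u$ is a solution under $Q$ with budget shift
\[
k=-(Q_u-Q)[c(x)]=-t^{-1/2}\Cov_Q(c(x),\phi)\,g+O(1/t).
\]
By Lemma~\ref{lem:stab}, for large $T$ the point $y_u$ lies in $\Phi$ and the set $\cS$ is unchanged. Also, uniformly in $u$,
\[
\sqrt t\,(y_u-y^\star)\to Du\equiv Jh+\big(0,\ G\Cov_Q(c^\star,\phi)\,g\big).
\]

\emph{Step 3: from a decision to an estimate.} Let $x$ be the rule that the algorithm uses in round $t+1$, given its history. The function
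\[
\psi(y)=\sum_{a\in\cS}Q\big[(m_a(y)^+-x_am_a(y))\Ind_{D_a}\big]
\]
is nonnegative, and near $y^\star$ it equals $V^0$ minus an affine function. Since $dQ_u/dQ\to1$ uniformly, the conditional expected loss on $\cS$ under $\vartheta_u$ is at least $(1-o(1))\psi(y_u)$.

Take a closed ball $\mathcal B\subset W$ whose interior contains all the points $Du$. For $w\in\mathcal B$,
\[
t\,\psi(y^\star+w/\sqrt t)=\tfrac12A(w,w)+(\text{an affine function of }w)+o(1),
\]
and the remainder is uniform and does not depend on $x$. Let $\hat w$ minimize the quadratic on the right over $\mathcal B$. It depends on the history but not on $u$, and the minimum is at least $-o(1)$. First-order optimality shows that the quadratic exceeds its minimum by at least $\frac12A(w-\hat w,w-\hat w)$ on $\mathcal B$. This last quantity is bounded. So, for all $M$ above a threshold depending on $(\vartheta,n,R)$,
\begin{equation}\label{eq:est}
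\min\{M,r_T(\vartheta_u)\}\ge\tfrac12\E_{\vartheta_u}A(\hat w-Du,\hat w-Du)-o(1).
\end{equation}

\emph{Step 4: the available data.} Fix $\epsilon>0$, and choose $\epsilon'>0$ with $Q(m_a^\star\ge-\epsilon')<q_a+\epsilon/2$ for all $a$. Under $\vartheta$, the expected number of draws made with $m_a^\star<-\epsilon'$ is at most $\Reg(T)/\epsilon'=o(t)$. Hence, with probability tending to one,
\begin{equation}\label{eq:counts}
N_a(t)\le(q_a+\epsilon)t\qquad\text{for all }a\in\cS.
\end{equation}
Consider the data set made of the first $t$ contexts, the first $\lceil(q_a+\epsilon)t\rceil$ rewards of each $a\in\cS$, all rewards of the other arms, and the random seed of the algorithm. It determines whether \eqref{eq:counts} holds, and on that event it determines $\hat w$. Its likelihood ratio under $\vartheta_u$ with respect to $\vartheta$ is bounded in $L^2$. Thus \eqref{eq:counts} also has probability tending to one under $\vartheta_u$, uniformly in $u$. At a cost of $o(1)$ in \eqref{eq:est}, we may take $\hat w$ to be a function of this data set.

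\emph{Step 5: the van Trees inequality.} The Fisher information of this data set about $u$ converges uniformly to the block-diagonal matrix
\[
\mathcal I=\operatorname{diag}\big((q_a+\epsilon)/\sigma_a^2\big)_{a\in\cS}\oplus\Cov_Q(\phi),
\]
and the Fisher information of $\beta$ is $(\pi/R)^2\mathrm{Id}$. The van Trees inequality \citep[see][]{GL} states that the Bayes mean squared error matrix of any estimator of $u$ is at least the inverse of the sum of the average information of the data and the information of the prior. The posterior mean of $Du$ minimizes the $\beta$-average of the right side of \eqref{eq:est}. The lower limit of that average is therefore at least
\[
\tfrac12\tr\Big(D^\top AD\,\big(\mathcal I+(\pi/R)^2\mathrm{Id}\big)^{-1}\Big),\qquad
D^\top AD=H_{\cS\cS}\oplus\Cov_Q(\phi,c^\star)\,G\Cov_Q(c^\star,\phi).
\]

Integrate over $\vartheta$, and let $M\to\infty$, $\epsilon\to0$, $R\to\infty$ and $n\to\infty$ in this order, using monotone convergence. The first block gives $\Ce$. As $R\to\infty$, the second block gives $\frac12\tr(G\Sigma_n)$, where $\Sigma_n$ is the covariance of the $L^2(Q)$-projection of $c^\star$ onto the span of $1,\phi_1,\dots,\phi_n$. These spans have dense union, so $\Sigma_n\to\Sigma$ and the limit is $\Cp$. \qed

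\paragraph{Even spending.} The frequencies $q_a$ entered Steps 4 and 5 only through \eqref{eq:counts}. In the last example of Section~\ref{sec:ex}, a uniformly efficient algorithm misses in expectation only $o(t)$ of the draws of arm 2 that have margin above any fixed $\epsilon'>0$. By time $t\ge T^\alpha$ it has therefore spent at least $(B-p_1-\epsilon/2)t$ on arm 2, with probability tending to one. If it spends evenly, then $N_1(t)\le(p_1+\epsilon)t$ with probability tending to one. The proof above thus applies with $p_1$ in place of $q_1=1$, as claimed there.

\end{document}
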